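\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{hyp}{Assumption}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Supp}{\mathrm{Supp}}
\newcommand{\ub}{\overline{b}}
\newcommand{\wh}{\widehat}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{Linear Regressions with Combined Data:\\ Elementary Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an outcome and some of its regressors come from samples that cannot be linked, regression coefficients are in general only partially identified. D'Haultf{\oe}uille, Gaillac and Maurel found the sharp bounds and proved that their plug-in estimator is asymptotically normal. We derive both results from Hoeffding's covariance formula. The larger simplification concerns asymptotic normality. An inequality for the chords of a concave function replaces the theory of $L$-statistics and Wasserstein convergence rates, and an envelope argument replaces the study of the ranks of estimated residuals. The three cases of the original theorem are treated together, and its density and hazard-rate conditions turn out to be unnecessary.
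\end{abstract}

\section{Introduction}

To regress $Y$ on $X$ one needs the moment $E[XY]$, which is unavailable if $Y$ and part of $X$ are recorded in different files. \citet[hereafter DGM]{DGM} determine what can still be learned. Their main result is that the identified set of the coefficients is convex and compact, and that its support function is the integral of a product of two quantile functions. This is their Theorem 1, and their Theorem 2 extends it to variables present in both files. Their Theorem 3 is the statistical counterpart: the sample version of the bound is asymptotically normal. We reprove these three theorems, under the same numbers and with no additional assumption.

\medskip
Most of the difficulty lies in the third theorem, and it has two sources. First, both quantile functions are estimated. Expanding their product leaves a product of two quantile processes, which DGM control by sharpening known Wasserstein rates under a condition on hazard rates. Second, one of the two variables is a regression residual, and estimating it changes the ranks of the observations.

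\medskip
We deal with the first problem by working with distribution functions. Hoeffding's formula writes the bound as a double integral of $K(F(y),G(t))$, where $K(u,v)=\min(u,v)-uv$. At a fixed point $(y,t)$, the estimator involves just two binomial proportions. Because $K$ is concave in each argument, the normalized linearization error is at most $4\sqrt{K}$ in expectation, and dominated convergence applies.

\medskip
For the second problem, we apply the identification theorem to the empirical distributions. The estimator is then the support function of a convex subset of $\R^p$, evaluated in an estimated direction. The effect of that direction is found by comparing two maximizers, without looking at ranks.

\paragraph{Related literature.} The bounds, the estimator and its asymptotic variance are due to DGM. They point out that sharpness also follows from Lemma 3.3 of \citet{delon}, and \citet{fan} study identification in more general moment models. Support functions of the same form define the weighted-mean regions of \citet{DM}. Our identification proof uses classical tools: the formula of \citet{hoeffding}, proved as in \citet{lehmann}, and the distributional transform \citep[see][]{rusch}. Hoeffding's formula is the usual route to extremal covariances, and it lies behind the inequality of \citet{CSS}. The compactness argument is that of DGM. For identification, then, we only streamline a proof that was already fairly short.

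\medskip
Asymptotic normality is tied to limit theorems for the Wasserstein distance, surveyed by \citet{survey}. On the line, \citet{babu}, \citet{BGL} and \citet{BFK} center at the population value under smoothness conditions. \citet{HKSM} and \citet{semi} proceed by duality, and \citet{kono} treats smooth densities in higher dimensions. Linearizing in the distribution function is a familiar device for $L$-statistics \citep{boos} and for the Wasserstein-1 distance \citep{BGM}. Our integrability condition is a bivariate analogue of the condition $\int\sqrt{F(1-F)}<\infty$ in the latter paper. The envelope argument is that of \citet{danskin}; see \citet{HMWM} for general transport problems with estimated costs. What we have not found elsewhere is the domination by $4\sqrt K$. Nor do we know of a proof of DGM's Theorem 3 other than theirs.

\paragraph{Outline.} Section \ref{sec:setup} gives the set-up and the classical facts we use. Sections \ref{sec:ident} and \ref{sec:inf} state the results on identification and estimation, and Section \ref{sec:conc} concludes. Appendix \ref{app:comp} compares our arguments with the original ones. Appendices \ref{app:ident} and \ref{app:stat} contain all the proofs.

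\section{Set-up and motivation}\label{sec:setup}

\subsection{Set-up}

We keep DGM's notation. The regressors are $X=(X_o',X_c')'\in\R^p$. A vector $W$, which contains $X_c$, appears in both files. The data reveal the law of $(Y,W)$ and the law of $(X_o,W)$. We call \emph{coupling} any law of $(Y,X_o,W)$ with these two marginals, and write $EL$ for the best linear predictor.

\begin{hyp}\label{hyp:mom}
$Y$, $X_o$ and $W$ are square integrable, and the matrices $Q:=E[XX']$ and $E[WW']$ are invertible.
\end{hyp}

The identified set of the coefficients of $EL(Y|X)$ is
$$\B:=Q^{-1}\C,\qquad \C:=\{E_\pi[XY]:\ \pi\text{ is a coupling}\}.$$
For $d\in\R^p\setminus\{0\}$, let $\B_d:=\{d'b:b\in\B\}$, $\ub_d:=\sup\B_d$ and $\underline b_d:=\inf\B_d=-\ub_{-d}$.

\medskip
Take an invertible matrix $M$ with first column $d$, and put $T:=M^{-1}X$ and $\eta_d:=T_1-EL(T_1|T_{-1})$, where $T_{-1}$ is $T$ without its first entry. Then $E(\eta_d^2)>0$ and $E[T\eta_d]=E(\eta_d^2)(1,0,\dots,0)'$. Multiplying by $M$, and using that $\eta_d$ is linear in $X$, we get
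\begin{equation}\label{eq:FWL}
E[X\eta_d]=E(\eta_d^2)\,d,\qquad \frac{\eta_d}{E(\eta_d^2)}=a'X\quad\text{with } a:=Q^{-1}d.
\end{equation}
In particular, the coefficient $b$ generated by a coupling $\pi$ obeys the Frisch-Waugh-Lovell formula
\begin{equation}\label{eq:db}
d'b=E_\pi[\eta_dY]/E(\eta_d^2).
\end{equation}

\subsection{Motivation}

By \eqref{eq:db}, the problem is to maximize the expected product of two scalar variables. We write $F_A$ for the distribution function (cdf) of $A$ and $F_A^{-1}(u):=\inf\{x:F_A(x)\ge u\}$ for its quantile function, and likewise for conditional laws. Throughout, $U$ is uniform on $(0,1)$ and independent of $W$. Define
$$L(F,G):=\int_0^1F^{-1}(u)G^{-1}(u)\,du,\qquad K(u,v):=\min(u,v)-uv.$$
The following facts are classical. Their short proof is recalled in Appendix \ref{app:ident}.

\begin{lem}\label{lem:H}
Let $A$ and $B$ be square integrable, with cdfs $F,G$ and means $\mu_F,\mu_G$.
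\begin{enumerate}
\item[(i)] $L(F,G)=\mu_F\mu_G+\iint K(F(y),G(t))\,dy\,dt$.
\item[(ii)] $E[AB]\le L(F,G)$, with equality if and only if $(A,B)$ is distributed as $(F^{-1}(U),G^{-1}(U))$.
\item[(iii)] If $\xi$ is uniform and independent of $B$, then $\rho:=G(B^-)+\xi[G(B)-G(B^-)]$ is uniform, and $B=G^{-1}(\rho)$ almost surely.
\end{enumerate}
\end{lem}

Part (i) is useful for estimation because of two properties of $K$. Let $\omega(u):=u(1-u)$. Since $K(u,v)=\min(u,v)[1-\max(u,v)]$,
\begin{equation}\label{eq:size}
0\le K(u,v)\le\min(\omega(u),\omega(v)).
\end{equation}
Next, $K(\cdot,v)$ is concave and vanishes at $0$ and $1$. Hence any chord with an endpoint at $u\in(0,1)$ has slope between $-K(u,v)/(1-u)$ and $K(u,v)/u$, so that
\begin{equation}\label{eq:chord}
|K(\tilde u,v)-K(u,v)|\le\frac{K(u,v)}{\omega(u)}\,|\tilde u-u|\qquad\text{for all }\tilde u,v\in[0,1].
\end{equation}
By symmetry, the same holds in the second argument.

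\section{Identification}\label{sec:ident}

\subsection{No common variables}

We start with files that share only the constant, so that $X=(X_o',1)'$.

\begin{thm}\label{thm:1}
Let Assumption \ref{hyp:mom} hold with $W=X_c=1$. The set $\B$ is convex and compact, and each $b\in\B$ satisfies $E[X'b]=E[Y]$ and $V(X'b)\le V(Y)$. For every $d\neq0$, $\B_d=[\underline b_d,\ub_d]$ and
$$\ub_d=E\left[F^{-1}_{d'Q^{-1}X}(U)F_Y^{-1}(U)\right]=\frac{E[F^{-1}_{\eta_d}(U)F_Y^{-1}(U)]}{E(\eta_d^2)}.$$
If moreover $d_p=0$ and $V(Y)>0$, then $\underline b_d<0<\ub_d$.
\end{thm}

To reach the bound, we leave $X$ as it is, rank the units by $\eta_d$ with ties broken at random, and give each unit the value of $Y$ that has the same rank. As $X$ is never modified, its dimension plays no role.

\subsection{Common variables}

In general, the ranking is done among units with the same value of $W$. Write $\eta_d=W'\delta_d+\nu_d$ and $Y=W'\delta_Y+\nu_Y$, with $E[W\nu_d]=E[W\nu_Y]=0$.

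\begin{thm}\label{thm:2}
Under Assumption \ref{hyp:mom}, $\B$ is convex and compact. For every $d\ne0$, $\B_d=[\underline b_d,\ub_d]$ and
\begin{equation}\label{eq:sharp}
E(\eta_d^2)\,\ub_d=E\left[F^{-1}_{\eta_d|W}(U|W)F^{-1}_{Y|W}(U|W)\right].
\end{equation}
For every measurable $g$,
\begin{equation}\label{eq:outer}
E(\eta_d^2)\,\ub_d\le\delta_d'E[WW']\delta_Y+E\left[F^{-1}_{\nu_d|g(W)}(U|g(W))F^{-1}_{\nu_Y|g(W)}(U|g(W))\right],
\end{equation}
with equality when $\nu_d\indep W|g(W)$ and $\nu_Y\indep W|g(W)$.
\end{thm}

\section{Estimation and inference}\label{sec:inf}

\subsection{Estimation of $\ub_d$}

As in DGM's Theorem 3, we now take $W=X_c=1$. Fix $d\neq 0$, and let $F:=F_Y$ and $G:=F_{\eta_d}$.

\begin{hyp}\label{hyp:samp}
The data consist of $n$ i.i.d.\ copies $Y_i$ of $Y$ and, independently, $m$ i.i.d.\ copies $X_j$ of $X$.
\end{hyp}

Let $\wh\eta_{dj}$ be the least squares residuals of $T_1$ on $T_{-1}$ in the second sample. Denote by $F_n$, $G_m$ and $\wh G_m$ the empirical cdfs of the $Y_i$, the $\eta_{dj}$ and the $\wh\eta_{dj}$. The estimator is\footnote{DGM describe the denominator as an empirical variance and use the empirical second moment in their proof, as we do. The two coincide if $d_p=0$. The estimator is well defined once $\wh Q:=m^{-1}\sum_jX_jX_j'$ is invertible, which almost surely holds for all large $m$.}
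$$\wh{\ub}_d:=\frac{L(F_n,\wh G_m)}{m^{-1}\sum_{j=1}^m\wh\eta_{dj}^{\,2}}.$$

\subsection{Asymptotic properties}

\begin{hyp}\label{hyp:reg}
$E\|X\|^4<\infty$, and:
\begin{enumerate}
\item[(a)] $\iint K(F(y),G(t))^{1/2}\,dy\,dt<\infty$;
\item[(b)] $F^{-1}$ and $G^{-1}$ have no common discontinuity in $(0,1)$;
\item[(c)] $G$ is continuous, or $X$ is almost surely a function of $\eta_d$.
\end{enumerate}
\end{hyp}

DGM require instead one of three conditions:
\begin{enumerate}
\item[(D1)] $E|Y|^{2+\eps}<\infty$ for some $\eps>0$, $X$ and $\eta_d$ have finite supports of equal size, and $F^{-1}$ is continuous at each point of $G(\Supp(\eta_d))$;
\item[(D2)] $E\|X\|^4<\infty$, $Y$ has finite support, $G$ is continuous, and $\Supp(\eta_d)$ is an interval;
\item[(D3)] $E(|Y|^{4+\eps}+\|X\|^{4+\eps})<\infty$ for some $\eps>0$, $F^{-1}$ and $G$ are continuous, and some $Z\in\{Y,\eta_d\}$ has a density $f_Z$ such that, on the interior of its support and for some $C_1,C_2>0$,
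$$\frac{f_Z(z)}{\omega(F_Z(z))}\ge\min\left(C_1,\frac{C_2}{|z|\ln(1+|z|)^2}\right).$$
\end{enumerate}

\begin{prop}\label{prop:cases}
Assumption \ref{hyp:reg}(a) holds if $E|Y|^r+E|\eta_d|^s<\infty$ for some $r,s>0$ with $1/r+1/s<1/2$. Each of (D1), (D2) and (D3) implies Assumption \ref{hyp:reg}, even if the requirement on $Z$ is deleted from (D3).
\end{prop}

The limit involves the same variables as in DGM. With
$$h(x):=\int_0^1F^{-1}\big(G(x^-)+z[G(x)-G(x^-)]\big)\,dz,$$
$I:=\{y:0<F(y)<1\}$ and $J:=\{t:0<G(t)<1\}$, they are
\begin{align*}
\psi_1&:=-\ub_d\,[\eta_d^2-E(\eta_d^2)],\\
\psi_2&:=-E[h(\eta_d)T_{-1}']\,E[T_{-1}T_{-1}']^{-1}T_{-1}\eta_d,\\
\psi_3&:=-\int_J[\ind{\eta_d\le t}-G(t)]\,F^{-1}(G(t))\,dt,\\
\psi_4&:=-\int_I[\ind{Y\le y}-F(y)]\,G^{-1}(F(y))\,dy.
\end{align*}
Outside $J$ and $I$, the brackets in $\psi_3$ and $\psi_4$ vanish almost surely, so these integrals may equally be taken over $\R$.

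\begin{thm}\label{thm:3}
Let Assumptions \ref{hyp:mom}--\ref{hyp:reg} hold and put $N:=nm/(n+m)$. If $\min(n,m)\to\infty$ and $n/(n+m)\to\lambda\in[0,1]$, then
$$\sqrt N\left(\wh{\ub}_d-\ub_d\right)\stackrel{d}{\longrightarrow}\mathcal N\left(0,\ \frac{\lambda V(\psi_1+\psi_2+\psi_3)+(1-\lambda)V(\psi_4)}{E(\eta_d^2)^2}\right).$$
\end{thm}

\paragraph{Remarks on the result.} By Proposition \ref{prop:cases}, this contains DGM's Theorem 3, including the unbalanced cases $\lambda\in\{0,1\}$. Condition (b) cannot simply be dropped. If $Y$ and $X_o$ are Bernoulli$(1/2)$ and $d=(1,0)'$, then $\ub_d=1$, while
$$\wh{\ub}_d=K(\overline Y,\overline X_o)/\omega(\overline X_o)=1-2|\overline Y-\overline X_o|+O_P(1/N),$$
where $\overline Y$ and $\overline X_o$ are the sample means. The limit is then not normal.

\medskip
The first step of the proof applies to any two cdfs with finite variances that satisfy (a) and (b). The Wasserstein-2 distance satisfies $W_2^2(F,G)=\int y^2dF+\int t^2dG-2L(F,G)$. Hence $\sqrt N[W_2^2(F_n,G_m)-W_2^2(F,G)]$ has a normal limit, possibly degenerate, under (b) and moments of order $4+\eps$. No density is needed.

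\paragraph{Sketch of the proof.} Let $\sigma$ be the support function of $\C$ and $\wh\sigma$ its sample version. Then $\ub_d=\sigma(a)$ and $\wh{\ub}_d=\wh\sigma(\wh a)$, with $\wh a:=\wh Q^{-1}d$. We expand $\wh\sigma(a)-\sigma(a)$ by linearizing $K$ under the integral of Lemma \ref{lem:H}(i), with \eqref{eq:chord} providing the domination. This yields $\psi_3$ and $\psi_4$. Next, (c) ensures that a single point $c^*$ maximizes $a'c$ over $\C$. It follows that $\wh\sigma(\wh a)-\wh\sigma(a)$ equals $(\wh a-a)'c^*$ to first order, which yields $\psi_1+\psi_2$.

\section{Conclusion}\label{sec:conc}

The sharp bounds and the limit law of their estimator both follow from Hoeffding's formula and elementary convexity. For the limit law, this route also weakens the assumptions. We have not revisited DGM's results on variance estimation and confidence intervals (their Theorem 4) or on estimated partitions of $W$ (their Theorem 5).

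\appendix

\section{Comparison with DGM}\label{app:comp}

The table lists the steps at which the two treatments differ. In addition, DGM separate the cases (D1)--(D3) in each of the three steps of their proof of Theorem \ref{thm:3}, whereas here these cases appear only in Proposition \ref{prop:cases}. The proofs below use no result of DGM and no theorem on optimal transport or $L$-statistics.

\begin{center}\small
\begin{tabular}{p{2.7cm}p{6.4cm}p{4cm}}
\toprule
Step & DGM & This paper\\
\midrule
Sharpness & $X$ is rebuilt from a copula after a change of basis, and redrawn when $W$ is present & One formula for $Y$, \eqref{eq:Ystar}\\[3pt]
Strict sign & A cited strict covariance inequality & $K>0$ on $(0,1)^2$\\[3pt]
Linear terms & Limit theorem for $L$-statistics \citep{SW} & Fubini's theorem\\[3pt]
Remainder & Bounds of \citet{FG} and \citet{BL}, R\'enyi's representation, a Poincar\'e inequality, and a separate argument for finite supports & Inequality \eqref{eq:chord} and dominated convergence\\[3pt]
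Estimated residuals & Two sorting permutations, an auxiliary sample and a truncation & Two maximizers in $\R^p$, \eqref{eq:sandwich}\\
\bottomrule
\end{tabular}
\end{center}

DGM also bracket the effect of the estimated residuals between two linear terms, as we do in \eqref{eq:sandwich}. The saving is in showing that the two terms have the same limit, which here follows from the uniqueness of $c^*$.

\section{Proofs of the identification results}\label{app:ident}

\subsection{Lemma \ref{lem:H}}

Let $(\tilde A,\tilde B)$ be an independent copy of $(A,B)$. Write $A-\tilde A=\int[\ind{\tilde A\le y}-\ind{A\le y}]dy$, do the same for $B-\tilde B$, and take the expectation of the product. Fubini's theorem applies because $E|(A-\tilde A)(B-\tilde B)|<\infty$, and gives Hoeffding's formula
$$E[AB]-\mu_F\mu_G=\iint[P(A\le y,B\le t)-F(y)G(t)]\,dy\,dt.$$
The pair $(F^{-1}(U),G^{-1}(U))$ has cdf $\min(F(y),G(t))$, which proves (i). The cdf of $(A,B)$ is at most this minimum, and two cdfs that agree almost everywhere are equal by right-continuity. This proves (ii).

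For (iii), let $B_0:=G^{-1}(U)$, so that $G(B_0^-)\le U\le G(B_0)$. If $B_0$ is not an atom of $G$, then $U=G(B_0)$. Given that $B_0$ equals an atom $t$, $U$ is uniform between $G(t^-)$ and $G(t)$. Hence $(B,\rho)$ has the same law as $(B_0,U)$. \hfill$\square$

\subsection{Theorems \ref{thm:1} and \ref{thm:2}}

\paragraph{1. Convexity and compactness.} The couplings form a nonempty convex set. It is weakly closed and tight because the marginals are fixed, so it is compact by Prokhorov's theorem. We have $\|XY\|\le\|X\|^2+Y^2$, and each of these two integrable terms has a fixed law. Thus $XY$ is uniformly integrable over couplings, and the affine map $\pi\mapsto E_\pi[XY]$ is continuous. It follows that $\C$, $\B$ and $\B_d$ are convex and compact.

\paragraph{2. The sharp bound.} By \eqref{eq:db} and Lemma \ref{lem:H}(ii), applied given $W$, the left side of \eqref{eq:sharp} is at most the right side. Conversely, take $(X,W)$ with its known law and an independent uniform variable $\xi$. Set
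\begin{equation}\label{eq:Ystar}
\rho:=(1-\xi)F_{\eta_d|W}(\eta_d^-|W)+\xi F_{\eta_d|W}(\eta_d|W),\qquad Y^*:=F_{Y|W}^{-1}(\rho|W).
\end{equation}
By Lemma \ref{lem:H}(iii), $\rho$ is uniform given $W$ and $\eta_d=F^{-1}_{\eta_d|W}(\rho|W)$. So the law of $(Y^*,X_o,W)$ is a coupling, and $E[\eta_dY^*]$ equals the right side of \eqref{eq:sharp}.

\paragraph{3. The outer bound.} Under every coupling, $E[\eta_dY]=\delta_d'E[WW']\delta_Y+E[\nu_d\nu_Y]$. Bounding the last term by Lemma \ref{lem:H}(ii), given $g(W)$, yields \eqref{eq:outer}. Under \eqref{eq:Ystar}, the two residuals are $F^{-1}_{\nu_d|W}(\rho|W)$ and $F^{-1}_{\nu_Y|W}(\rho|W)$, since quantiles commute with shifts. The two independence conditions allow us to replace $W$ by $g(W)$ in these expressions, which gives equality. Theorem \ref{thm:2} is proved.

\paragraph{4. The case $W=X_c=1$.} The two formulas for $\ub_d$ follow from \eqref{eq:sharp} and \eqref{eq:FWL}. Under a coupling that generates $b$, $Y-X'b$ is orthogonal to $1$ and to $X'b$. Hence $E[Y]=E[X'b]$ and $V(Y)\ge V(X'b)$.

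Now let $d_p=0$ and $V(Y)>0$. As the last entry of $X$ is $1$, \eqref{eq:FWL} gives $E[\eta_d]=0$, and so $V(\eta_d)>0$. Then $F_Y$ and $F_{\eta_d}$ each take values in $(0,1)$ on an interval of positive length. Since $K>0$ on $(0,1)^2$, Lemma \ref{lem:H}(i) gives $\ub_d>0$. The same applies to $-d$. \hfill$\square$

\section{Proofs of the statistical results}\label{app:stat}

\subsection{Proposition \ref{prop:cases}}

Choose $\alpha>1/r$ and $\beta>1/s$ with $\alpha+\beta=1/2$. By \eqref{eq:size} and Markov's inequality, for some constant $C$,
$$K(F(y),G(t))^{1/2}\le\omega(F(y))^\alpha\,\omega(G(t))^\beta\le C(1+|y|)^{-r\alpha}(1+|t|)^{-s\beta},$$
which is integrable. This gives (a) under (D1) with $r=2+\eps$ and $s$ large, under (D2) with $(r,s)=(5,4)$, and under (D3) with $r=s=4+\eps$. In all three cases $E\|X\|^4<\infty$.

Under (D1), $G^{-1}$ jumps only at points of $G(\Supp(\eta_d))$, which gives (b). The linear map sending $X$ to $\eta_d$ is a bijection between their supports, which gives (c). Under (D2), $G^{-1}$ and $G$ are continuous, and under (D3), $F^{-1}$ and $G$ are. Either pair gives (b) and (c). \hfill$\square$

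\subsection{Theorem \ref{thm:3}}

We write $\eta$ for $\eta_d$, and a bar over $Y$, $\eta$ or $\psi_k$ denotes the mean over the relevant sample. Note that $1/N=1/n+1/m$.

\subsubsection*{1. Known direction}

We show that $\psi_3$ and $\psi_4$ are centered and square integrable, and that
\begin{equation}\label{eq:step1}
L(F_n,G_m)-L(F,G)=\overline\psi_3+\overline\psi_4+o_P(N^{-1/2}).
\end{equation}
For $(y,t)\in I\times J$, abbreviate $u=F(y)$, $v=G(t)$, $\wh u=F_n(y)$, $\wh v=G_m(t)$ and $K=K(u,v)$. The left partial derivatives of $K$ at $(u,v)$ are $K_1:=\ind{u\le v}-v$ and $K_2:=\ind{v\le u}-u$. By \eqref{eq:chord}, $|K_1|\le K/\omega(u)$ and $|K_2|\le K/\omega(v)$. Define
$$R:=K(\wh u,\wh v)-K-K_1(\wh u-u)-K_2(\wh v-v).$$
Almost surely, $F_n=F\in\{0,1\}$ outside $I$ and $G_m=G\in\{0,1\}$ outside $J$. So Lemma \ref{lem:H}(i) gives
\begin{equation}\label{eq:decomp}
L(F_n,G_m)-L(F,G)=\overline Y\,\overline\eta-\mu_F\mu_G+\iint_{I\times J}[K_1(\wh u-u)+K_2(\wh v-v)+R]\,dy\,dt.
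\end{equation}

\emph{The remainder.} Changing one argument at a time and using \eqref{eq:chord},
$$|R|\le[K(u,\wh v)+K]\,\frac{|\wh u-u|}{\omega(u)}+2K\,\frac{|\wh v-v|}{\omega(v)}.$$
The proportions $\wh u$ and $\wh v$ are independent, with means $u,v$ and variances $\omega(u)/n$, $\omega(v)/m$. Also $E[K(u,\wh v)]\le K$ by Jensen's inequality. Together with \eqref{eq:size}, this gives
$$\sqrt N\,E|R|\le\frac{2K}{\sqrt{\omega(u)}}+\frac{2K}{\sqrt{\omega(v)}}\le4\sqrt K,$$
and the right side is integrable by (a).

If $u\ne v$, the function $K(\cdot,\cdot)$ is a polynomial near $(u,v)$ and is bounded on $[0,1]^2$. Then $|R|\le C_{u,v}[(\wh u-u)^2+(\wh v-v)^2]$ for a constant $C_{u,v}$, and $\sqrt N\,E|R|\le C_{u,v}/\sqrt N\to0$.

Finally, $u\neq v$ for almost every $(y,t)\in I\times J$. Indeed, the length of $\{t:G(t)=u\}$ is the jump of $G^{-1}$ at $u$. It is positive for at most countably many $u\in(0,1)$, and for those $u$ the set $\{y:F(y)=u\}$ has length zero by (b). By dominated convergence,
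$$\sqrt N\,E\iint_{I\times J}|R|\,dy\,dt\to0.$$

\emph{The linear terms.} Let $\varphi:=\iint_{I\times J}K_1[\ind{Y\le y}-u]\,dy\,dt$. Its integrand is centered, with $L^2$ norm $|K_1|\sqrt{\omega(u)}\le\sqrt K$. By (a) and Minkowski's inequality, the integral converges absolutely almost surely, and $\varphi$ is centered and square integrable. We integrate first in $t$. For any real $x$, $\int[\ind{x\le t}-G(t)]dt=\mu_G-x$, and likewise for $F$. Therefore
$$\int_JK_1\,dt=\int_\R[\ind{G^{-1}(u)\le t}-G(t)]\,dt=\mu_G-G^{-1}(u),$$
and so $\varphi=\psi_4-\mu_G(Y-\mu_F)$. Thus $\psi_4$ is centered and square integrable, and the term of \eqref{eq:decomp} containing $K_1$ equals $\overline\psi_4-\mu_G(\overline Y-\mu_F)$. Symmetrically, $\psi_3$ is centered and square integrable, and the term containing $K_2$ equals $\overline\psi_3-\mu_F(\overline\eta-\mu_G)$. The terms involving means add up to $(\overline Y-\mu_F)(\overline\eta-\mu_G)=O_P(1/N)$. This proves \eqref{eq:step1}.

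\subsubsection*{2. Estimated direction}

By Theorem \ref{thm:1}, $\sigma(q):=\max_{c\in\C}q'c=L(F,F_{q'X})$ for all $q\in\R^p$. Let $\wh\C$ and $\wh\sigma$ be the same objects for the two empirical laws. Applying \eqref{eq:FWL} to the population and to the second sample gives $\ub_d=\sigma(a)$ and $\wh{\ub}_d=\wh\sigma(\wh a)$, with $\wh a=\wh Q^{-1}d$. We may take the samples to be the initial segments of two infinite sequences. We show that, almost surely,
\begin{equation}\label{eq:step2}
\wh\sigma(\wh a)-\wh\sigma(a)=(\wh a-a)'c^*+o(\|\wh a-a\|),\qquad c^*:=E[Xh(\eta)].
\end{equation}

First, $c^*$ is the only maximizer of $a'c$ over $\C$. By Lemma \ref{lem:H}(ii), under any maximizing coupling $(Y,\eta)$ has the same law as $(Y^*,\eta)$ in \eqref{eq:Ystar}. Hence $E[Y|\eta]=h(\eta)$, and $Y=h(\eta)$ almost surely if $G$ is continuous. Under either alternative in (c), $E[XY]=c^*$.

Next, the empirical quantile function of a square integrable variable converges almost surely in $L^2(0,1)$. This is because it converges almost everywhere, by the Glivenko-Cantelli theorem, and its norm converges, by the law of large numbers. So, with probability one, $\wh\sigma(q)\to\sigma(q)$ for $q=a$ and for all $q\in\mathbb Q^p$. With probability one we also have $\wh a\to a$, and the sets $\wh\C$ stay bounded by the Cauchy-Schwarz inequality. Fix an outcome with these properties.

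Let $\wh c_0$ and $\wh c_1$ maximize $a'c$ and $\wh a'c$, respectively, over $\wh\C$. Then
\begin{equation}\label{eq:sandwich}
(\wh a-a)'\wh c_0\le\wh\sigma(\wh a)-\wh\sigma(a)\le(\wh a-a)'\wh c_1.
\end{equation}
In particular, both $a'\wh c_0=\wh\sigma(a)$ and $\wh a'\wh c_1=\wh\sigma(\wh a)$ tend to $\sigma(a)$. So any limit point $c$ of $\wh c_0$ or $\wh c_1$ satisfies $a'c=\sigma(a)$. It also satisfies $q'c\le\sigma(q)$ for all rational $q$, and hence for all $q$. As $\C$ is convex and compact, this means that $c\in\C$, and therefore $c=c^*$. Thus $\wh c_0$ and $\wh c_1$ both tend to $c^*$, and \eqref{eq:sandwich} gives \eqref{eq:step2}.

\subsubsection*{3. Conclusion}

Since $E\|X\|^4<\infty$, we have $\wh Q-Q=O_P(m^{-1/2})$ and
$$\wh a-a=-\wh Q^{-1}(\wh Q-Q)a=-Q^{-1}(\wh Q-Q)a+o_P(m^{-1/2}).$$
Put $b^*:=Q^{-1}c^*$. By \eqref{eq:FWL} and \eqref{eq:step2},
$$E(\eta^2)[\wh\sigma(\wh a)-\wh\sigma(a)]=-\frac1m\sum_{j=1}^m\big(\eta_jX_j'b^*-E[\eta X'b^*]\big)+o_P(m^{-1/2}).$$
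Now $X'b^*=EL(h(\eta)|X)$ is the sum of the projections of $h(\eta)$ on $\eta$ and on $T_{-1}$, which are orthogonal. As $E[\eta h(\eta)]/E(\eta^2)=a'c^*=\ub_d$,
$$X'b^*=\ub_d\,\eta+E[h(\eta)T_{-1}']\,E[T_{-1}T_{-1}']^{-1}T_{-1}.$$
Hence $-(\eta X'b^*-E[\eta X'b^*])=\psi_1+\psi_2$, which is centered and square integrable. Finally, $E(\eta^2)[\wh\sigma(a)-\sigma(a)]$ is the left side of \eqref{eq:step1}. Adding the two expansions,
$$E(\eta^2)\left(\wh{\ub}_d-\ub_d\right)=(\overline\psi_1+\overline\psi_2+\overline\psi_3)+\overline\psi_4+o_P(N^{-1/2}).$$
The two samples are independent, $N/m\to\lambda$ and $N/n\to1-\lambda$. The central limit theorem, applied to each sample, completes the proof. \hfill$\square$

\end{document}
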